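# HOW MUCH QUIET DATA DOES A CERTIFIED DIRECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An analysis window with covariance $\Sigma=C+\beta vv^\top$ does not reveal the anomaly direction $v$ until a quiet reference with covariance $C$ is supplied. We ask how long that reference must be. For Gaussian data we answer up to constant factors, for every background and in every dimension. Take $T$ analysis samples and $T_c$ reference samples, and let $N=\min(T,T_c)$. The smallest strength at which every direction can be certified is of order
$$\Big(\frac1N\sum_{i\le N}\lambda_i(C)^2\Big)^{1/2}+\frac{\operatorname{tr}C}{T}.$$
The reference therefore pays only for background modes that are comparable to the anomaly or louder. Above this strength we determine the minimax angle, without logarithmic factors. A polynomial-time confidence cone attains it with no knowledge of $C$ or $\beta$. For power-law backgrounds and a long analysis window, a reference of fixed length suffices however large the dimension. On the same data, contrastive PCA can return a direction asymptotically orthogonal to $v$ at every value of its contrast parameter.

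## 1 INTRODUCTION

Quiet data can be scarce. An anomaly may be recorded for as long as it lasts, but the record from before its onset cannot be extended. Anonymous (2027) shows that side information is indispensable, because $\Sigma$ always admits a pure-background explanation. That paper's Contrast Audit Procedure (CAP) certifies $\mathrm{top}(\hat\Sigma-\hat C)$, the leading eigenvector of the sample contrast, once a spike guard and a whitened-gap guard both pass. Its certificate needs more reference samples than the dimension $n$.

With no quiet samples nothing can be certified. With enough to estimate all of $C$, CAP succeeds. We find where between these extremes certification becomes possible. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $C$ and $R$ for the root mean square of the first $N$. Since $R\le\min\{\lambda_1,\sqrt{\lambda_1\operatorname{tr}C/N}\}$, each of the first three conditions in Table 1 implies the last.

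**Table 1: Strength needed for a small constant angle, up to constants.**

| Method | Condition | Status |
|---|---|---|
| CAP, theorem mode | $\beta\gtrsim\lVert\Sigma\rVert\sqrt{n/N}$, $N\gtrsim n$, and a gap guard | sufficient |
| Contrast, effective-rank bound | $\beta\gtrsim\sqrt{\lambda_1\operatorname{tr}C/N}+\operatorname{tr}C/N$ | sufficient |
| EOF1, $\mathrm{top}(\hat\Sigma)$ | $\beta\gtrsim\lambda_1+\operatorname{tr}C/T$ | sufficient, uncertified |
| Algorithm 1 | $\beta\gtrsim R+\operatorname{tr}C/T$ | **necessary and sufficient** |

**Related work.** Contrastive PCA uses $\mathrm{top}(\hat\Sigma-\gamma\hat C)$ (Abid et al., 2018). The second row of Table 1 follows from the covariance bound of Koltchinskii & Lounici (2017). Spiked $F$-matrix theory gives sharp asymptotic constants when the reference is longer than the dimension (Nadakuditi & Silverstein, 2010; Johnstone & Onatski, 2020; Gavish et al., 2023). Known heteroscedastic noise is treated in proportional limits by Leeb & Romanov (2021), Behne & Reeves (2022) and Zhang & Mondelli (2024).

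The closest finite-sample result is HeteroPCA (Zhang et al., 2022), which replaces the reference by the assumptions that $C$ is diagonal and $v$ is incoherent. Its squared angle is of order $(1+\lambda_1/\beta)\operatorname{tr}C/(\beta T)$, which is minimax over backgrounds of bounded trace and norm. At $T_c=T$ our rate is never larger, and for power-law spectra it can be polynomially smaller.

One step of our procedure uses a non-symmetric matrix. The benefit of asymmetry is known from Tao (2013), Chen et al. (2021), Bordenave et al. (2023) and Bao et al. (2025, 2026). We create it with the sum-and-difference device of Pitman (1939) and Morgan (1939). We analyse it through second moments of the characteristic polynomial, following Bordenave et al. (2022); see also Mohanty & Rajaraman (2025) and Han (2025). Our lower bound combines Assouad's method with second-moment calculations like those of Banks et al. (2018) and Perry et al. (2018).

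**Research gap.** We know of no result that gives the optimal angle at each background spectrum, or that separates the cost in reference samples from the cost in analysis samples.

**Our contributions.** **(1)** We prove lower bounds on the strength and the angle for every $(C,T,T_c)$ (§3). **(2)** We match both with one valid certificate, and deduce the required reference length and a tolerance to contamination (§4). **(3)** We construct the certificate without whitening (§5). **(4)** We evaluate the rates for power-law backgrounds (§6).

## 2 PROBLEM FORMULATION: TWO SAMPLE SIZES AND ONE SPECTRUM

A *decomposition* is a triple $(C,\beta,v)$ with $C\succ0$, $\beta\ge0$ and $v$ a unit vector in $\mathbb R^n$, $n\ge2$. Put $x=\sqrt\beta\,v$ and $\Sigma=C+xx^\top$. We observe independent vectors
$$Y_1,\dots,Y_T\sim\mathcal N(0,\Sigma),\qquad Z_1,\dots,Z_{T_c}\sim\mathcal N(0,C).$$
Fix a level $\alpha\in(0,1/10]$.

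**Definition 2.1 (Certificate).** A certificate either abstains or returns a direction $\hat v$ and a radius $\hat r$. A return is *false* if $\beta=0$ or $\sin\angle(\hat v,v)>\hat r$. The certificate is *valid* if false returns have probability at most $\alpha$ under every decomposition.

Validity is global, but we measure performance near a given background, on the class
$$\mathcal M(C,\beta)=\{(\tilde C,\beta,v):\ C/2\preceq\tilde C\preceq2C,\ \|v\|=1\}.$$
Strength $\beta$ is *certifiable at $C$* if some valid certificate returns $\hat r\le1/5$ with probability at least $1-\alpha$ throughout $\mathcal M(C,\beta)$.

**The rates.** Set $\lambda_i=0$ for $i>n$. For a nonincreasing sequence $a\ge0$, write $a'=(a_2,a_3,\dots)$ and define
$$R(a)=\Big(\frac1N\sum_{i\le N}a_i^2\Big)^{1/2},\qquad \Phi(a;\delta)=\max\Big\{\sum_{i\le N}a_i\theta_i:\ 0\le\theta_i\le\frac1{N\delta},\ \sum_i\theta_i^2\le\frac1N\Big\}.$$
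The functional $\Phi$ has an explicit form of the kind given by Holmstedt (1970). With $j=\min(N,\lfloor N\delta^2\rfloor)$,
$$\max(\Phi_1,\Phi_2)\le\Phi\le\Phi_1+\Phi_2,\qquad \Phi_1=\frac1{N\delta}\sum_{i\le j}a_i,\quad \Phi_2=\Big(\frac1N\sum_{j<i\le N}a_i^2\Big)^{1/2}.\tag{1}$$
The critical strength and the squared radius are
$$\beta_c=R(\lambda)+\frac{\operatorname{tr}C}{T},\qquad r^2=\frac1\beta\Big[\frac{\operatorname{tr}C}{T}+\Phi\Big(\lambda';\frac\beta{\lambda_1}\Big)\Big].\tag{2}$$
Lemma A.1 proves (1). It also shows that $r^2\le\beta_c/\beta$, and that $\beta_c$ and $r$ vary by bounded factors over $\mathcal M(C,\beta)$.

## 3 LIMITS OF A SHORT REFERENCE

The following bounds hold even for procedures that are told $C$ and $\beta$, and hence know the background within a factor of two.

**Theorem 3.1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for all $n,T,T_c,C$ and $\beta>0$.*

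(i) *For every estimator $\hat v$, some member of $\mathcal M(C,\beta)$ gives $\sin^2\angle(\hat v,v)\ge\min(1/20,\,cr^2)$ with probability at least $1/3$.*

(ii) *If $\beta\le c\beta_c$, then $\beta$ is not certifiable at $C$.*

*When $T_c\ge T$, both statements hold even if the background is known to equal $C$.*

For a short reference, we hold $\Sigma$ fixed and hide part of $v$ in a deficit of reference variance. No amount of analysis data can expose that deficit.

The sample contrast can fail far above this limit.

**Proposition 3.1 (A short reference returns EOF1).** *Let $C=\mathrm{diag}(i^{-s})_{i\le n}$ with $0<s\le1$, let $v=e_2$, and fix $0<\beta<1-2^{-s}$. Hold $T_c$ fixed while $n\to\infty$ and $T/n\to\infty$. Then, in probability,*
$$\sup_{\gamma\ge0}\ \sin\angle\big(\mathrm{top}(\hat\Sigma-\gamma\hat C),\,e_1\big)\to0.$$

The limit $e_1$ is the loudest background mode, and it is orthogonal to the anomaly.

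## 4 THE LOWER BOUNDS ARE ATTAINED

**Theorem 4.1 (Optimal certificate).** *There are $N_0$, $K$ and tuning constants, depending only on $\alpha$, such that Algorithm 1 is valid whenever $N\ge N_0$. If also $\beta\ge K\beta_c$, then with probability at least $1-\alpha$ it returns, and*
$$\sin^2\angle(\hat v,v)\le\hat r^2\le Kr^2.$$

Above the threshold, therefore, a certified radius is within a constant of the minimax error of an uncertified estimate. Moreover, a reference as long as the analysis window is worth as much as exact knowledge of $C$, up to constants. This remains true when $n\gg T$.

**Corollary 4.1 (Required reference length).** *Let $N_\star(t)=\sum_{i:\lambda_i>t}(\lambda_i/t)^2$. For a constant $K'$ depending only on $\alpha$, strength $\beta$ is certifiable at $C$*

- *if $\min(T,T_c)\ge N_0+N_\star(\beta/K')$ and $T\ge K'\operatorname{tr}C/\beta$;*
- *only if $\min(T,T_c)\ge N_\star(K'\beta)$ and $T\ge\operatorname{tr}C/(K'\beta)$.*

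Each background mode much louder than the anomaly costs about $(\lambda_i/\beta)^2$ quiet samples. Modes much quieter than the anomaly cost none, however many there are.

The same certificate covers the contamination path of Anonymous (2027).

**Corollary 4.2 (Contaminated reference).** *Let $N\ge N_0$, and let the reference covariance be $C+\varepsilon xx^\top$ with $\varepsilon\in(0,1)$ unknown. Put $\kappa_0=K(\beta_c/\beta+2/\sqrt N)$. If $1-\varepsilon\ge\kappa_0$, then with probability at least $1-\alpha$ Algorithm 1 returns a correct cone with $\hat r^2\le\kappa_0/(1-\varepsilon)$. The $N^{-1/2}$ term is unavoidable: any valid certificate returns with probability at most $\alpha+\sqrt N(1-\varepsilon)/(2\varepsilon)$.*

## 5 BANDED AUDIT PROCEDURE

For a *filter* $u\ne0$, let
$$q(u)=\frac{(x^\top u)^2}{u^\top Cu}.$$
The maximum of $q$ is CAP's population whitened gap, which a short reference need not resolve. We instead find a filter whose quality can be verified, and then use $(\Sigma-C)u=(x^\top u)x$ to obtain the direction.

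Take four disjoint analysis blocks of size $T'=\lfloor T/4\rfloor$ and four disjoint reference blocks of size $m=\lfloor N/4\rfloor$. Denote their second-moment matrices by $\hat\Sigma_i$ and $\hat C_i$, $i=1,\dots,4$.

**Algorithm 1** (tuning constants $K_1,\dots,K_4\ge1$)

1. **Envelope.** Let $\mu_1\ge\mu_2\ge\cdots$ and $\phi_1,\dots,\phi_n$ be the eigenvalues and orthonormal eigenvectors of $\hat\Sigma_1$, with $\mu_i=0$ for $i>n$. Rotate $\phi_1,\phi_2$ within their span to diagonalise the compression of $\hat C_1$, whose eigenvalues are $\nu_1\ge\nu_2$. Set
$$\rho=K_1\operatorname{tr}\hat C_1/T,\qquad \ell_i=2\mu_i+\rho\ \ (i\ge3),\qquad \ell_i=\max(2\nu_i,\ell_3)\ \ (i=1,2).$$
Let $P_I$ project onto $\mathrm{span}\{\phi_i:i\in I,\ i\le n\}$.
2. **Guard.** Set $\hat\beta=\operatorname{tr}P_{\le N}(\hat\Sigma_2-\hat C_2)$. Abstain if $\hat\beta<K_3R(\ell)$.
3. **Filters.** From $m$ pairs in the second blocks, form
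$$M=\frac1m\sum_{t=1}^m(Y_t+Z_t)(Y_t-Z_t)^\top.$$
For each $k\in\{1,2,4,\dots\}$ with $k\le\min(N,n)$, compress $M$ to the range of $P_{[k,N]}$. If its eigenvalue of largest modulus is unique and simple, let $u_k$ be a corresponding real eigenvector. Otherwise let $u_k=\phi_k$.
4. **Selection.** Put $F_k=u_k^\top\hat\Sigma_3u_k/u_k^\top\hat C_3u_k$ and $\tau_k=K_2\sqrt{k/N}$. Let $\hat q=\max_k(F_ke^{-\tau_k}-1)$, attained at the filter $\hat u$. Abstain if $\hat q<2/\sqrt N$.
5. **Direction.** If $\hat q<1$, let $k$ be the power of two in $(N\hat q^2/2,\,N\hat q^2]$ and set $w=P_{<k}(\hat\Sigma_4-\hat C_4)\hat u$. If $\hat q\ge1$, set $w=\hat\Sigma_4\hat u-P_{\le N}\hat C_4\hat u$.
6. **Report.** Abstain if $w=0$. Otherwise return
$$\hat v=w/\|w\|,\qquad \hat r^2=K_4\big[\rho+\Phi(\ell';\hat\beta/\ell_1)\big]/\hat\beta.$$

**Why asymmetry.** The symmetric part of $M$ is the ordinary contrast, and its antisymmetric part has mean zero. Keeping that extra noise makes the two factors of $M$ independent under the null. The noise eigenvalues are then governed by $\|C\|_F/\sqrt m$ rather than by the trace.

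**Why trailing EOFs can be dropped.** If the anomaly had much energy in a band of low-variance EOFs, that band would supply a better filter. Failure to find one therefore bounds the energy there. This is inequality (8) below, and it makes the truncation bias observable.

## 6 WORKED SPECTRA

The entries of Table 2 follow by substitution in (1) and (2). They are calculations, not experiments.

**Table 2: $\lambda_i=i^{-s}$, with $n>N$, $\beta_c\lesssim\beta\le1$, and $\operatorname{tr}C/T$ negligible.**

| Decay | $\beta_c$ | Optimal $\sin^2$ | Effective-rank bound |
|---|---|---|---|
| $0<s<1/2$ | $N^{-s}$ | $N^{-s}/\beta$ | $n^{1-s}/(N\beta^2)$ |
| $1/2<s<1$ | $N^{-1/2}$ | $(N\beta^2)^{-s}$ | $n^{1-s}/(N\beta^2)$ |
| $s>1$ | $N^{-1/2}$ | $(N\beta^2)^{-1}$ | $(N\beta^2)^{-1}$ |

The optimal rates do not involve $n$. In the setting of Proposition 3.1, a large enough fixed $T_c$ therefore certifies $v$ to any prescribed angle.

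There is also a gain at equal sample sizes. For $s=3/4$ and $\beta=n^{-1/4}$, certification starts at $T=T_c\asymp n^{1/2}$. The effective-rank bound needs order $n^{3/4}$ samples, and inverting $\hat C$ needs $n$.

## 7 CONCLUSION AND FUTURE WORK

A reference of length $N\le T$ resolves anomalies down to the root mean square of the $N$ loudest background variances. The rest of the spectrum matters only through $\operatorname{tr}C/T$.

These results are worst-case over directions, and a particular direction may be easier. They assume independent Gaussian samples, whereas CAP allows sub-Gaussian ones. Our constants are large and unoptimised, so we claim no numerical gain in small dimension. Practical calibration, dependent records and higher rank remain open.

## REFERENCES

Anonymous. When is residual EOF1 certifiable? Submission to ICLR, 2027.

A. Abid, M. Zhang, V. Bagaria, J. Zou. Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nat. Commun.*, 2018.

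J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

Z. Bao, K. M. Cheong, J. Lee, Y. Li. Signal detection from spiked noise via asymmetrization. arXiv:2504.19450, 2025.

Z. Bao, K. M. Cheong, Y. Li, J. Qiu. Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169, 2026.

J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

C. Bordenave, D. Chafaï, D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields*, 2022.

C. Bordenave, S. Coste, R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

Y. Chen, C. Cheng, J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 2021.

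M. Gavish, W. Leeb, E. Romanov. Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. *Inf. Inference*, 2023.

Y. Han. Spectral radius concentration for inhomogeneous random matrices with independent entries. arXiv:2501.01079, 2025.

T. Holmstedt. Interpolation of quasi-normed spaces. *Math. Scand.*, 1970.

I. Johnstone, A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.*, 2020.

V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

W. Leeb, E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inf. Theory*, 2021.

S. Mohanty, A. Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471, 2025.

W. A. Morgan. A test for the significance of the difference between the two variances in a sample from a normal bivariate population. *Biometrika*, 1939.

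R. R. Nadakuditi, J. Silverstein. Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. *IEEE J. Sel. Top. Signal Process.*, 2010.

A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

E. J. G. Pitman. A note on normal correlation. *Biometrika*, 1939.

T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Relat. Fields*, 2013.

A. Zhang, T. T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.

Y. Zhang, M. Mondelli. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. *NeurIPS*, 2024.

## A DETAILED PROOFS

**Proof map.** A.1 collects shared lemmas. A.2 and A.3 prove the results of §3. A.4 analyses the filters, A.5 proves Theorem 4.1, and A.6 derives the corollaries. Unmarked matrix norms are operator norms.

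### A.1 Shared lemmas

For $k\le N$, put $R_k(a)=(N^{-1}\sum_{i\le N}\min(a_i,a_k)^2)^{1/2}$. Directly from the definition,
$$R_1=R,\qquad R_k(a)\ge a_k\sqrt{k/N},\qquad R_k(a)\ge a_N,\qquad R_k(a)\le\sqrt2\,R_{k-1}(a')\ \ (k\ge2).\tag{3}$$

**Lemma A.1 (Rate functional).**

(a) *$\Phi$ is monotone, homogeneous and subadditive in $a$, and nonincreasing in $\delta$. Also $\Phi(a;\delta)\le R(a)$, and $\Phi(a;\delta)\le t\,\Phi(a;t\delta)$ for $t\ge1$.*

(b) *If $k\le\min(N,N\delta^2)$, then $\sum_{i\le k}a_i/(N\delta)\le\Phi(a;\delta)$.*

(c) *If $N\delta^2\le k\le N$, then $R_k(a)\le\Phi(a;\delta)$.*

(d) *The bounds (1) hold.*

*Proof.* Part (a) follows from the definition, Cauchy–Schwarz and the map $\theta\mapsto\theta/t$. For (b), take $\theta_i=\mathbf 1\{i\le k\}/(N\delta)$. For (c), when $R_k>0$, take $\theta_i=\min(a_i,a_k)/(NR_k)$, which is feasible by (3). The lower bound in (1) follows from (b) at $k=j$ and, if $j<N$, from (c) at $k=j+1$. For the upper bound, use the cap on $\theta_i$ for $i\le j$ and Cauchy–Schwarz for $i>j$. □

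**Lemma A.2 (Gaussian bounds).** *Let $\hat A$ be the second-moment matrix of $k$ independent draws from $\mathcal N(0,A)$.*

(a) $\operatorname{Var}\operatorname{tr}\hat A=2\|A\|_F^2/k$ *and* $\operatorname{Cov}(\hat Au)\preceq2(u^\top Au)A/k$.

(b) *For an absolute constant $c_0$,* $\mathbb E\|\hat A-A\|\le c_0\big(\sqrt{\|A\|\operatorname{tr}A/k}+\operatorname{tr}A/k\big)$.

(c) *For $A,B\succ0$,* $\mathrm{KL}(\mathcal N(0,A),\mathcal N(0,B))\le\frac12\|A^{-1}\|\|B^{-1}\|\|A-B\|_F^2$.

*Proof.* Part (a) is Wick's formula together with $Auu^\top A\preceq(u^\top Au)A$. Part (b) is due to Koltchinskii & Lounici (2017). For (c), the divergences in the two directions sum to $\frac12\|A^{-1/2}(A-B)B^{-1/2}\|_F^2$. □

**Lemma A.3 (Comparison with the null).** *A valid certificate returns with probability at most $\alpha+\frac12\sqrt N\,x^\top C^{-1}x$.*

*Proof.* Compare with the null in which both samples have covariance $C$ if $T\le T_c$, and $\Sigma$ otherwise. Only $N$ observations change law. After whitening by $C$, Lemma A.2(c) bounds the divergence by $N(x^\top C^{-1}x)^2/2$. Apply Pinsker's inequality. □

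### A.2 Lower bounds (Theorem 3.1)

Take $C$ diagonal and set $\delta=\max(\beta/\lambda_1,N^{-1/2})$. The cap in $\Phi$ is redundant when its second argument is at most $N^{-1/2}$, so $\Phi(\lambda';\delta)=\Phi(\lambda';\beta/\lambda_1)$. Let $j\ge1$, $\Phi_1$ and $\Phi_2$ be as in (1) for $(\lambda',\delta)$.

**Hypercubes.** Choose $\theta_2,\dots,\theta_n\ge0$ with $0<\Delta:=\sum\lambda_i\theta_i\le\beta/2$. For uniform independent signs $\sigma_i$, put
$$g_\sigma=\sum_{i\ge2}\sigma_i\sqrt{\theta_i}\,e_i,\qquad w_\sigma=te_1+g_\sigma,\qquad x_\sigma=C^{1/2}w_\sigma,\qquad t=\sqrt{(\beta-\Delta)/\lambda_1}.$$
Then $\|x_\sigma\|^2=\beta$ and $t^2\le\delta$. We use two families, whose covariances after whitening by $C$ are as follows.

| Family | Analysis | Reference |
|---|---|---|
| $+$ | $I+w_\sigma w_\sigma^\top$ | $I$ |
| $-$ | $I+t^2e_1e_1^\top$ | $I+t^2e_1e_1^\top-w_\sigma w_\sigma^\top$ |

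Orient $\hat v$ so that $\hat v_1\ge0$, and let $\hat\sigma_i$ be the sign of $\hat v_i$. Set $p_i=\lambda_i\theta_i/\Delta$ and $D=\sum p_i\mathbf 1\{\hat\sigma_i\ne\sigma_i\}$. Then
$$\beta\sin^2\angle(\hat v,x_\sigma)=\min_z\|x_\sigma-z\hat v\|^2\ge\Delta D.\tag{4}$$
Indeed, for $z\ge0$ each wrong sign contributes at least $\lambda_i\theta_i$. For $z<0$ the first coordinate contributes at least $\beta-\Delta\ge\Delta$.

Call $\theta$ *hard* if $\Pr(D\ge1/10)\ge1/3$ for every estimator. It suffices that flipping any one sign changes the law by at most $1/5$ in total variation. In that case each sign is missed with probability at least $2/5$, so $\mathbb ED\ge2/5$, and $D\le1$ gives the claim.

We exhibit three kinds of hard profile. Each works for every $h\in(0,1/400]$ that keeps $\Delta\le\beta/2$.

**Trace term.** Use family $+$ with $\theta_i=h/T$. A whitened observation is $\zeta w_\sigma$ plus standard Gaussian noise, where $\zeta\sim\mathcal N(0,1)$. Revealing each $\zeta$ bounds the divergence between neighbours by $T\|w_\sigma-w_{\sigma'}\|^2/2=2h$. By Pinsker's inequality the profile is hard, with $\Delta=h(\operatorname{tr}C-\lambda_1)/T$.

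This argument uses neither the size of $t$ nor the order of the eigenvalues. Anchoring at $e_2$ and perturbing only $e_1$ therefore gives a hard profile with $\Delta=h\lambda_1/T$.

**Common setup for $\Phi_1$ and $\Phi_2$.** Use family $+$ if $T\le T_c$ and family $-$ otherwise. Exactly $N$ observations then depend on $\sigma$, and the others only randomise the estimator. Both profiles below have at most $N$ nonzero entries and satisfy
$$\theta_i\le h/(N\delta),\qquad\textstyle\sum\theta_i^2\le h^2/N.$$
Hence $\|g_\sigma\|^2\le h\min(1,1/\delta)$ and $t\|g_\sigma\|\le\sqrt h$. The whitened reference covariance in family $-$ is thus within $2\sqrt h+h<1/2$ of $I$. So both families lie in $\mathcal M(C,\beta)$, and all whitened covariances dominate $I/2$.

**The term $\Phi_1$.** Take $\theta_i=h/(N\delta)$ for $2\le i\le\min(j+1,n)$. Then $\Delta=h\Phi_1$ and $\|w_\sigma\|^2\le2\delta$. Flipping $\sigma_i$ changes $w_\sigma w_\sigma^\top$ by at most $8\theta_i\|w_\sigma\|^2$ in squared Frobenius norm. By Lemma A.2(c), the total divergence is at most $32h$. The total variation is then at most $4\sqrt h\le1/5$, so the profile is hard.

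**The term $\Phi_2$.** We need this only when $\Phi_2>64\Phi_1$, which forces $j<N$ and $\delta<1$. Here a sign may be easy to recover when all the others are known, so we bound the overlap of two posterior draws instead.

Take $\theta_{i+1}=h\lambda'_i/(N\Phi_2)$ for $j<i\le N$. Then $\Delta=h\Phi_2$ and $\sum\theta_i^2=h^2/N$. Since $j\ge N\delta^2/2$, we have $\lambda'_{j+1}\le N\delta\Phi_1/j\le2\Phi_1/\delta$. Therefore
$$\theta_i\le\frac h{32N\delta},\qquad p_i=\frac{N\theta_i^2}{h^2}\le\frac1{1024N\delta^2}.\tag{5}$$

*Reduction.* Standardise the first coordinates of the $N$ informative observations to obtain $\zeta\sim\mathcal N(0,I_N)$, independent of $\sigma$. Given $\zeta$, the other coordinates of observation $l$ have law $\mathcal N(b\zeta_lg_\sigma,\,I+\kappa g_\sigma g_\sigma^\top)$, where
$$(b,\kappa)=\Big(\frac t{\sqrt{1+t^2}},\frac1{1+t^2}\Big)\ \text{in family }+,\qquad(b,\kappa)=(-t,-1-t^2)\ \text{in family }-.$$
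In both cases $b^2\le\delta$ and $|\kappa|\le2$.

Rotate the sample index to align $\zeta$ with the first axis. This leaves one vector $V$ with mean $b\|\zeta\|g_\sigma$ and a collection $W$ of $N-1$ centred vectors, all independent given $(\zeta,\sigma)$. Replace the covariance of $V$ by $I$. By Lemma A.2(c), this costs at most $2h\le1/20$ in total variation. Now fix $\zeta$ with $\|\zeta\|^2\le20N$, which excludes probability at most $1/20$.

*Posterior given $V$.* This posterior, $\pi_V$, is a product measure. Under $\Pr^\circ$, draw $V$ from its marginal and then draw $\sigma,\sigma'$ independently from $\pi_V$. The products $\omega_i=\sigma_i\sigma_i'$ are independent. With $s_i=b^2\|\zeta\|^2\theta_i$ and $G\sim\mathcal N(0,1)$,
$$0\le\mathbb E^\circ\omega_i=\mathbb E\tanh(s_i+\sqrt{s_i}\,G)\le s_i\le20N\delta\theta_i,$$
because $\tanh$ is odd and 1-Lipschitz.

Put $U=\sum p_i\omega_i$ and $O=\sum\theta_i\omega_i=g_\sigma^\top g_{\sigma'}$. By (5), $\mathbb E^\circ U\le1/4$ and $\sum p_i^2\le1/(1024N\delta^2)$. Hoeffding's inequality gives
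$$\Pr{}^\circ(U\ge1/2)\le e^{-32N\delta^2}.$$
Also $0\le\mathbb E^\circ O\le20\delta h^2$, and $O-\mathbb E^\circ O$ is sub-Gaussian with variance proxy $h^2/N$. Hence
$$\mathbb E^\circ e^{8NO^2}\le e^{6400h^4N\delta^2}(1-32h^2)^{-1/2}\le2e^{N\delta^2}.$$

*Adding $W$.* Let $\Lambda_\sigma$ be the likelihood ratio of $W$ against standard Gaussian vectors, whose expectation we denote by $\mathbb E_0$. Gaussian integration gives
$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=(1-\kappa^2O^2)^{-(N-1)/2}\le e^{4NO^2},$$
since $|O|\le h$. Given $V$, the law of $W$ has density $\bar\Lambda=\int\Lambda_\sigma\,d\pi_V$, so $\Pr(\bar\Lambda\le1/8)\le1/8$. Two independent draws from the full posterior have density $\Lambda_\sigma\Lambda_{\sigma'}/\bar\Lambda^2$ against $\pi_V\otimes\pi_V$. For these draws, splitting on $\{\bar\Lambda\le1/8\}$ gives
$$\Pr(U\ge1/2)\le\tfrac18+8\,\mathbb E^\circ\big[e^{4NO^2}\mathbf 1\{U\ge1/2\}\big]\le\tfrac18+8\big(2e^{-31N\delta^2}\big)^{1/2}\le\tfrac14.$$
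Here we used Cauchy–Schwarz and $N\delta^2\ge1$.

If $\hat\sigma$ has $D<1/10$ against both draws, then $U>3/5$. Jensen's inequality therefore gives $\Pr(D<1/10)\le1/2$. Restoring the two losses of $1/20$ leaves a bound below $2/3$, so the profile is hard.

**Proof of (i).** Among the available profiles, the largest value of $\Delta/h$ is at least $\beta r^2/67$. Take $h$ as large as the constraints $h\le1/400$ and $\Delta\le\beta/2$ allow. Then (4) gives the claim on average over $\sigma$, and hence for some $\sigma$.

**Proof of (ii).** We have $\beta_c\le\lambda_1/\sqrt N+R(\lambda')+\operatorname{tr}C/T$. If $\beta\le c\beta_c$, one of these three terms is at least $\beta/(3c)$.

If it is the first, take $v=e_1$. Lemma A.3 bounds the return probability by $\alpha+3c/2<1-\alpha$.

If it is the third, then $r^2\ge1/(3c)$. The same holds if it is the second: then $\beta\le R(\lambda')$, so $\theta_i=\lambda_i'/(NR(\lambda'))$ is feasible and $\Phi(\lambda';\beta/\lambda_1)=R(\lambda')$. For small $c$, part (i) now gives a member of the class under which $\sin^2\ge1/20>1/25$ with probability at least $1/3$. There a valid certificate returns $\hat r\le1/5$ with probability at most $2/3+\alpha<1-\alpha$.

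When $T_c\ge T$, every decomposition used above has background $C$. □

### A.3 Failure of the contrast (Proposition 3.1)

The Gram matrix $G$ of the reference vectors satisfies
$$\mathbb E\|G-(\operatorname{tr}C)I\|_F^2=T_c(T_c+1)\|C\|_F^2\le T_c(T_c+1)\operatorname{tr}C.$$
Since $\operatorname{tr}C\to\infty$, we get $\lambda_{\min}(G)\to\infty$ in probability. The projection of $e_1$ onto the span of these vectors has squared length at most $\sum_t(e_1^\top Z_t)^2/\lambda_{\min}(G)\to0$. Thus $\ker\hat C$ contains a unit vector $u$ with $\|u-e_1\|\to0$.

For every $\gamma\ge0$, a unit leading eigenvector $y$ of $\hat\Sigma-\gamma\hat C$ satisfies
$$y^\top\hat\Sigma y\ge y^\top(\hat\Sigma-\gamma\hat C)y\ge u^\top\hat\Sigma u.$$
Lemma A.2(b) gives $\|\hat\Sigma-\Sigma\|\to0$, so $y^\top\Sigma y\to1$ uniformly in $\gamma$. The leading eigenpair of $\Sigma$ is $(1,e_1)$, with fixed gap $1-2^{-s}-\beta>0$. The claim follows. □

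### A.4 The asymmetric filter

From here on, $\lesssim$ hides constants depending only on $\alpha$.

**Lemma A.4 (Filter quality).** *There are $A_1$ and $m_0$, depending only on $\alpha$, with the following property. Form $M$ from $m\ge m_0$ pairs in dimension at most $8m$, and suppose $\|x\|^2\ge A_1\|C\|_F/\sqrt m$. With probability at least $1-\alpha/5$, the eigenvalue of $M$ of largest modulus is unique and simple, and its eigenvector satisfies $q(u)\ge\|x\|^2/(A_1\|C\|)$.*

*Proof.* Rescale the data so that $\|x\|=1$. Put $\Gamma=2C$, $\|y\|_\Gamma^2=y^\top\Gamma y$ and $f=\|\Gamma\|_F/\sqrt m\le2/A_1$. We may assume $f\le1/4$. By the dimension bound,
$$\|\Gamma\|/\sqrt m\le f\le3\|\Gamma\|.$$

**Rank-one form.** Write $Y_t=X_t+\zeta_tx$ with independent $X_t\sim\mathcal N(0,C)$ and $\zeta_t\sim\mathcal N(0,1)$. The vectors $\xi_t=X_t+Z_t$ and $\eta_t=X_t-Z_t$ are independent $\mathcal N(0,\Gamma)$. Given $\zeta$, rotate the sample index to align $\zeta$ with the first axis. This preserves $M$ and the joint law of the noise. With $\tau=\|\zeta\|/\sqrt m$,
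$$M=ab^\top+E,\qquad a=\tau x+\frac{\xi_1}{\sqrt m},\quad b=\tau x+\frac{\eta_1}{\sqrt m},\quad E=\frac1m\sum_{t\ge2}\xi_t\eta_t^\top,$$
and $E$ is independent of $(a,b)$. By Markov's inequality, with probability at least $1-\alpha/10$,
$$|x^\top a-1|+|b^\top a-1|\lesssim m^{-1/2}+\sqrt f,\qquad\|a\|_\Gamma^2+\|b\|_\Gamma^2\lesssim\|\Gamma\|+f^2\lesssim\|\Gamma\|.\tag{6}$$

**Coefficients.** Define
$$p(z)=\det(I-zE)=1+\sum_{k\ge1}p_kz^k,\qquad H(z)=\operatorname{adj}(I-zE)-p(z)I=\sum_{k\ge1}H_kz^k.$$
For $S\subset\{2,\dots,m\}$, let $\xi_S$ and $\eta_S$ be the exterior products of the corresponding vectors. Let $\iota_y$ denote contraction with $y$. Expansion in principal minors gives
$$p_k=\Big(\frac{-1}m\Big)^k\sum_{|S|=k}\langle\xi_S,\eta_S\rangle,\qquad y^\top H_ka=-\Big(\frac{-1}m\Big)^k\sum_{|S|=k}\langle\iota_y\xi_S,\iota_a\eta_S\rangle.$$
For the second formula, take the coefficient of $t$ in $\det(I-zE+t\,ay^\top)$ and use
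$$\langle a\wedge\xi_S,\,y\wedge\eta_S\rangle=(a^\top y)\langle\xi_S,\eta_S\rangle-\langle\iota_y\xi_S,\iota_a\eta_S\rangle.$$

Terms with different $S$ are orthogonal in $L^2$, as one sees by changing the sign of a single $\xi_t$. The $k\times k$ minors of a standard Gaussian matrix with $k$ columns are uncorrelated with variance $k!$. Hence $\mathbb E\,\xi_S\xi_S^\top=k!\wedge^k\Gamma$.

Moreover, $\iota_y\circ\wedge^k\Gamma^{1/2}=\wedge^{k-1}\Gamma^{1/2}\circ\iota_{\Gamma^{1/2}y}$, and contraction with a vector has norm at most that vector's length. So the second-moment matrix of $\iota_y\xi_S$ is at most $k!\,\|y\|_\Gamma^2\wedge^{k-1}\Gamma$.

For independent vectors, the mean squared inner product is the trace of the product of their second-moment matrices. Using $\operatorname{tr}\wedge^k(\Gamma^2)\le\|\Gamma\|_F^{2k}/k!$ and $\binom{m-1}k\le m^k/k!$, we obtain for fixed $y$ and $a$
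$$\mathbb Ep_k^2\le f^{2k},\qquad\mathbb E(y^\top H_ka)^2\le\frac{kf^{2k-2}}m\|y\|_\Gamma^2\|a\|_\Gamma^2,\qquad\mathbb E\|H_ka\|_\Gamma^2\le kf^{2k}\|a\|_\Gamma^2.$$
The third bound is the second summed over $y=\Gamma^{1/2}e_i$.

Condition on $(a,b)$ satisfying (6). Sum the square roots of these bounds with weights $2^k$ and apply Markov's inequality. With probability at least $1-\alpha/10$, uniformly on $|z|\le2$,
$$|p(z)-1|+|x^\top H(z)a|+|b^\top H(z)a|\lesssim f,\qquad\|H(z)a\|_\Gamma\lesssim f\|a\|_\Gamma.\tag{7}$$

**The eigenvector.** We have
$$\det(I-zM)=p(z)(1-z\,b^\top a)-z\,b^\top H(z)a.$$
For large $A_1$ and $m_0$, (6) and (7) put this polynomial within $1/2$ of $1-z$ on $|z|\le2$. By Rouché's theorem it has exactly one zero $z_0$ in that disc, and $z_0$ is real by conjugation symmetry. So $1/z_0$ is the unique eigenvalue of largest modulus, and it is simple.

Since $p(z_0)\ge1/2$, the matrix $I-z_0E$ is invertible and the eigenvector is
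$$u=(I-z_0E)^{-1}a=a+H(z_0)a/p(z_0).$$
By (6) and (7), $x^\top u\ge1/2$ and $\|u\|_\Gamma^2\lesssim\|\Gamma\|$. Thus $q(u)\gtrsim1/\|C\|$, and enlarging $A_1$ completes the proof. □

### A.5 The certificate (Theorem 4.1)

We use five events, each failing with conditional probability at most $\alpha/5$. The constants are fixed in the order $K_1,K_2,K_3,N_0,K_4,K$. In Steps 1–5, hidden constants do not depend on $K_3$, $N_0$ or $K_4$.

**Step 1: the envelope.** Let $L=\sum_{i\le n}\ell_i\phi_i\phi_i^\top$. We claim that with probability at least $1-\alpha/5$:

- (E1) $K_1\operatorname{tr}C/(2T)\le\rho\le2K_1\operatorname{tr}C/T$;
- (E2) $C\preceq2L$;
- (E3) $\|P_{>N}x\|^2\le\ell_{N+1}$;
- (E4) $\ell_i\le3\lambda_i+2\rho$ for $i=1,2$, and $\ell_i\le3\lambda_{i-1}+2\rho$ for $i\ge3$.

Lemma A.2(a) gives (E1) for large $N_0$.

Next condition on $\rho$, which is independent of $\hat\Sigma_1$. The matrix $\Sigma(\Sigma+\rho I)^{-1}$ has norm at most one. By interlacing, its trace is at most $1+\operatorname{tr}C/\rho\le1+2T/K_1$. Apply Lemma A.2(b) and Markov's inequality to the vectors $(\Sigma+\rho I)^{-1/2}Y_t$. For large $K_1$ and $N_0$, this gives $\pm(\hat\Sigma_1-\Sigma)\preceq(\Sigma+\rho I)/2$, that is,
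$$\Sigma\preceq2\hat\Sigma_1+\rho I\preceq3\Sigma+2\rho I.$$

The plane spanned by $\phi_1,\phi_2$ is independent of $\hat C_1$. For large $N_0$, Lemma A.2(b) in dimension two therefore gives $C/2\preceq\hat C_1\preceq3C/2$ on that plane. The three failure probabilities can each be made at most $\alpha/15$.

These inequalities and interlacing give (E4). They also give $C\preceq L$ on the plane and, separately, on its orthogonal complement. A positive semidefinite matrix is at most twice its two-block diagonal part, so (E2) follows. Compressing $xx^\top\preceq\Sigma\preceq2\hat\Sigma_1+\rho I$ gives (E3).

Condition from now on on first blocks satisfying (E1)–(E4), and write $\bar R=R(\ell)\ge\rho>0$.

**Step 2: the guard.** By (E3), the bias of $\hat\beta$ is at most $\bar R$. By (E2) and Lemma A.2(a), its variance is $\lesssim\bar R^2+\beta^2/N$. So for large $N_0$ and a constant $A_0$, with probability at least $1-\alpha/5$,
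$$|\hat\beta-\beta|\le\beta/4+A_0\bar R.$$
Take $K_3\ge4A_0$. If the guard passes, then $|\hat\beta-\beta|\le(\beta+\hat\beta)/4$. Hence $\hat\beta/\beta\in[1/2,2]$ and $\beta\ge K_3\bar R/2$. Conversely, the guard passes if $\beta\ge2K_3\bar R$.

When $\beta<K_3\bar R/2$, the algorithm abstains on this event. This includes $\beta=0$. We may therefore assume $\beta\ge K_3\bar R/2$, a condition on the first blocks alone. Then
$$\delta_0:=\beta/\ell_1\ge K_3/(2\sqrt N).$$

**Step 3: filters and selection.** Given the first two blocks, $F_k/(1+q(u_k))$ is a ratio of normalised $\chi^2$ variables with at least $N/8$ degrees of freedom each. Its logarithm has second moment $O(1/N)$. Since $\sum1/k\le2$ over powers of two, a large $K_2$ gives, with probability at least $1-\alpha/5$,
$$|\log F_k-\log(1+q(u_k))|\le\tau_k\quad\text{for all }k.$$
On this event,
$$q(\hat u)\ge\hat q\ge e^{-2K_2}q(u_k)-2\tau_k\quad\text{for all }k.$$

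Put $b_k=\|P_{[k,N]}x\|^2$ and $A_2=8A_1K_2e^{2K_2}$. Call a power of two $k\le\min(N,n)$ *active* if $b_k\ge A_2R_k(\ell)$. For $K_3\ge4A_2$ the index $1$ is active, because $b_1\ge\beta-\bar R\ge\beta/2$. Let $Q$ be the maximum of $b_k/\ell_k$ over active indices, attained at $k_0$. Then $Q\ge\delta_0/2$.

The index $k_0$ depends on the data only through the first blocks, so we need Lemma A.4 only once. By (E2), the compression of $C$ to this band has operator norm at most $2\ell_{k_0}$ and Frobenius norm at most $6\sqrt m\,R_{k_0}(\ell)$. The lemma applies and gives $q(u_{k_0})\ge Q/(2A_1)$ with probability at least $1-\alpha/5$. By (3),
$$\tau_{k_0}\le K_2R_{k_0}(\ell)/\ell_{k_0}\le K_2Q/A_2.$$
Consequently
$$\hat q\ge e^{-2K_2}Q/(4A_1)\gtrsim\delta_0.$$
For large $K_3$ we get $\hat q\ge2/\sqrt N$, so the selection step does not abstain.

An inactive band has $b_k\lesssim R_k(\ell)$. An active band has $b_k\le Q\ell_k\lesssim\hat q\ell_k$. Adding (E3) and using (3), we obtain, for every power of two $k\le N$,
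$$\|P_{\ge k}x\|^2\lesssim R_k(\ell)+\hat q\,\ell_k.\tag{8}$$
For $k>n$ the left side is zero.

**Step 4: variance on the retained EOFs.** Put $\Pi=I-vv^\top$ and
$$\Psi=\rho+\Phi(\ell';\delta_0)\le2\bar R.$$
Since $\hat q\gtrsim\delta_0$, Lemma A.1(a) gives $\Phi(\ell';\hat q)\lesssim\Psi$.

Let $P$ be the projection used to form $w$. It retains at most $\min(N,N\hat q^2)$ leading EOFs. We claim
$$\frac{\operatorname{tr}(PL)}{N\hat q}\le\bar R,\qquad\frac{\operatorname{tr}(\Pi PL\Pi)}{N\hat q}\lesssim\Psi.\tag{9}$$
Lemma A.1(a,b) gives the first bound. It also bounds the contribution of the indices $i\ge2$ to the second by $\Phi(\ell';\hat q)$.

For $i=1$, note that $\|\Pi\phi_1\|^2=\|P_{\ge2}x\|^2/\beta$. Apply (8) at $k=2$:
$$\frac{\ell_1\|\Pi\phi_1\|^2}{N\hat q}\lesssim\frac{R_2(\ell)/\hat q+\ell_2}{N\delta_0}\lesssim\frac{R(\ell')}{\sqrt N\delta_0}\le\Phi(\ell';\delta_0).$$
The middle step uses (3) and $\hat q\ge N^{-1/2}$. The last uses $R(\ell')\le\Phi(\ell';N^{-1/2})$ and Lemma A.1(a) with $t=\sqrt N\delta_0$. This proves (9).

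**Step 5: the direction.** Condition on the first three blocks. Rescale $\hat u$ so that $x^\top\hat u=1$, which changes $\hat v$ at most by a sign. Then $\hat u^\top C\hat u\le1/\hat q$. Put $e_Y=(\hat\Sigma_4-\Sigma)\hat u$ and $e_Z=(\hat C_4-C)\hat u$. These are independent and centred, and Lemma A.2(a) gives
$$\operatorname{Cov}e_Y\preceq2(1+1/\hat q)\Sigma/T',\qquad\operatorname{Cov}e_Z\preceq4L/(m\hat q).$$
We show that
$$\mathbb E\|w-x\|^2\lesssim\bar R+\beta/\sqrt N,\qquad\mathbb E\|\Pi w\|^2\lesssim\Psi.\tag{10}$$

*Case $\hat q<1$.* Here $w-x=-P_{\ge k}x+P(e_Y-e_Z)$. Since $k-1\ge N\hat q^2/4$, inequality (8), together with (3) and Lemma A.1(c), gives
$$\|P_{\ge k}x\|^2\lesssim R_k(\ell)\le\sqrt2\,R_{k-1}(\ell')\le\sqrt2\,\Phi(\ell';\hat q/2)\lesssim\Psi.$$
The covariance of $e_Y-e_Z$ is at most a constant times $(L+xx^\top)/(N\hat q)$. The $L$ part is covered by (9). The $xx^\top$ part contributes $O(\beta/\sqrt N)$ to the first bound in (10). It contributes $O(\Psi)$ to the second, because $\Pi Px=-\Pi P_{\ge k}x$ and $N\hat q\ge1$.

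*Case $\hat q\ge1$.* Here $w-x=e_Y-Pe_Z+P_{>N}C\hat u$. By (E1),
$$\mathbb E\|e_Y\|^2\lesssim\rho+\beta/N,\qquad\mathbb E\|\Pi e_Y\|^2\lesssim\rho.$$
The second term is covered by (9). For the third, (E2) and Lemma A.1(b) give
$$\|P_{>N}C\hat u\|^2\le\|P_{>N}CP_{>N}\|\,\hat u^\top C\hat u\le\frac{2\ell_{N+1}}{\hat q}\le\frac2{N\hat q}\sum_{i\le N}\ell_i'\lesssim\Psi.$$
This proves (10).

Recall that $\bar R\le2\beta/K_3$. For large $K_3$ and $N_0$, Markov's inequality gives $\|w-x\|^2\le\beta/4$ and $\|\Pi w\|^2\lesssim\Psi$, with probability at least $1-\alpha/5$. Then $\|w\|^2\ge\beta/4$, and
$$\sin^2\angle(\hat v,v)=\|\Pi w\|^2/\|w\|^2\lesssim\Psi/\beta.$$
Whenever the guard passes, $\hat\beta/\beta\in[1/2,2]$. By Lemma A.1(a), a large $K_4$ makes this bound at most $\hat r^2$. A union bound over the five events proves validity.

**Step 6: the radius.** On the same events, (E1) and (E4) give $\bar R\lesssim\beta_c$. So the algorithm returns when $\beta\ge K\beta_c$ with $K$ large. It remains to show that $\Psi\lesssim\beta r^2$.

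If $\rho\ge\lambda_1$, then every $\ell_i\le5\rho$, and $\Psi\le6\rho\lesssim\operatorname{tr}C/T$.

Otherwise $\delta_0\ge\beta/(5\lambda_1)$. By (E4), $\ell'\le3(\lambda_2,\lambda_2,\lambda_3,\dots)+2\rho$ entrywise. Repeating the first entry of a sequence at most doubles $\Phi$. Hence
$$\Phi(\ell';\delta_0)\le6\,\Phi(\lambda';\delta_0)+2\rho\lesssim\Phi(\lambda';\beta/\lambda_1)+\operatorname{tr}C/T.$$
In both cases $\hat r^2\le Kr^2$ for large $K$. □

### A.6 Reference length and contamination (Corollaries 4.1 and 4.2)

**Corollary 4.1.** If $N\ge N_\star(t)$, then $R(\lambda)^2\le t^2+t^2N_\star(t)/N\le2t^2$. The sufficient conditions thus give $\beta_c\le3\beta/K'$, and $\beta_c$ at most doubles over $\mathcal M(C,\beta)$. Since $r^2\le\beta_c/\beta$, Theorem 4.1 gives $\hat r\le1/5$ for large $K'$.

Conversely, suppose $\beta$ is certifiable. Theorem 3.1(ii) gives $\beta_c<t:=\beta/c$, so $\operatorname{tr}C/T<t$ and $\lambda_N\le R(\lambda)<t$. Every eigenvalue above $t$ is then among the first $N$, and $N_\star(t)\le NR(\lambda)^2/t^2\le N$. As $N_\star$ is nonincreasing, any $K'\ge1/c$ works. □

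**Corollary 4.2.** Put $C_\varepsilon=C+\varepsilon xx^\top$. The data follow the decomposition $(C_\varepsilon,(1-\varepsilon)\beta,v)$. By the Hoffman–Wielandt inequality, replacing $C$ by $C_\varepsilon$ raises $R(\lambda)$ by at most $\beta/\sqrt N$. It raises $\operatorname{tr}C/T$ by at most $\beta/T$. The new critical strength is therefore at most $\beta_c+2\beta/\sqrt N$, and Theorem 4.1 gives the first claim.

For the second, the Sherman–Morrison formula gives the gap law of Anonymous (2027):
$$(1-\varepsilon)\,x^\top C_\varepsilon^{-1}x=\frac{(1-\varepsilon)\,x^\top C^{-1}x}{1+\varepsilon\,x^\top C^{-1}x}\le\frac{1-\varepsilon}\varepsilon.$$
Apply Lemma A.3. □
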